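# Exact Minimax Rates of Randomly Sampled First-Order Methods for Composite Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible linear rate for minimizing a strongly convex sum of $n\ge2$ smooth convex functions in high dimension, when each iteration calls the gradient or proximal oracle of one independently sampled component. For an explicit sampling distribution, the rate has a closed form for every $n$, all curvature constants and any mixture of the two oracles. A fixed-step method attains it, and the matching lower bound needs no span assumption. The distribution is itself optimal when all oracles are proximal or all components have the same parameters.

For strongly convex regularization of Lipschitz components with uniformly sampled proximal oracles, we obtain the exact leading constant of the $1/N^2$ error. For ill-conditioned smooth components with the same parameters, we also show that no other rule for choosing components improves the exponent by more than an asymptotic factor $2/\sqrt3$ (gradients) or $2$ (proximal steps). All lower bounds come from one construction, in which information is released according to a sandpile process.

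## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\sum_{k=1}^nF^{(k)}(x)\Big\},\qquad n\ge2,\tag{CM}$$

in which each convex component has its own oracle. Taylor, Hendrickx and Glineur [20] showed how to compute the exact worst case of a given deterministic fixed-step method on (CM). Among the directions they left open are the analysis of randomized algorithms and the search for optimized methods. We pursue both, and ask how fast a method that samples its components can be.

The main difficulty is the lower bound. The usual worst-case function is a chain that releases one new direction per call, and it is tailored to the order of the calls. When the order is random, a single instance must be hard for all $n^N$ orders at once. We replace the chain by a lattice of subspaces, which achieves this with no loss in the rate.

### 1.1. Notation

We write $\mathcal F_{\mu,L}$ for the class of $L$-smooth, $\mu$-strongly convex functions, $e_k$ for the unit vectors of $\mathbb R^n$, and $\mathbf 1$ for the all-ones vector. An $n\times n$ matrix $A$ acts on tuples $r=(r_1,\dots,r_n)$ of vectors by $(Ar)_k=\sum_lA_{kl}r_l$, and $\|r\|_A^2=\sum_k\langle r_k,(Ar)_k\rangle$. Vector inequalities and the maximum $\vee$ are entrywise.

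### 1.2. Minimax problems

Each component has one of two types.

- A *gradient* oracle returns $F^{(k)}(x)$ and $\nabla F^{(k)}(x)$.
- A *proximal* oracle receives $x$ and any $\alpha>0$, and returns $x^+=\operatorname{prox}_{\alpha F^{(k)}}(x)$ and $F^{(k)}(x^+)$.

A *method* calls components $k_1,\dots,k_N$ and returns a point $x_N$. Its indices, queries and output are arbitrary measurable functions of a random seed and of the earlier answers. The method is *$p$-sampled* if the indices depend on the seed alone and are independent with law $p$. It may thus know them in advance.

We consider two settings.

- **Smooth setting.** Here $F^{(k)}\in\mathcal F_{\mu_k,L_k}$ with $0\le\mu_k<L_k<\infty$ and $\mu=\sum_k\mu_k>0$. The starting point satisfies $\|x_0-x_*\|\le R$. The values and gradients of all components at $x_0$ are given for free.
- **Nonsmooth setting.** The objective is $\frac\mu2\|x-x_0\|^2+\frac1n\sum_kF^{(k)}(x)$ with $\mu>0$. Every $F^{(k)}$ is convex, $G$-Lipschitz and of proximal type. There is no free information.

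In either setting, the dimension-free minimax risk is

$$\mathcal R_N(p)=\sup_d\ \inf_{p\text{-sampled methods}}\ \sup_F\ \mathbf E\|x_N-x_*\|^2 .$$

We write $\mathcal R_N^{\rm all}$ when the infimum runs over all methods.

### 1.3. A normal form

Take $x_0=0$ and divide the objective by $\mu$, so that it becomes

$$\tfrac12\|x\|^2+\sum_kf_k(x).\tag{1}$$

In the smooth setting, $f_k=(F^{(k)}-\frac{\mu_k}2\|\cdot\|^2)/\mu$ ranges over $\mathcal F_{0,\kappa_k}$, where

$$\kappa_k=\frac{L_k-\mu_k}{\mu},\qquad \kappa=1+\sum_k\kappa_k=\frac{\sum_kL_k}{\mu},\qquad \ell_k=\frac1{\kappa_k}.$$

Equivalently, $f_k$ is a Moreau envelope $f_k(x)=\min_y\{h_k(y)+\|x-y\|^2/(2\ell_k)\}$ of a closed proper convex function $h_k$. In the nonsmooth setting we put $\ell_k=0$ and $h_k=f_k=F^{(k)}/(n\mu)$.

Every oracle call then amounts to choosing $x$ and receiving

$$y=\operatorname{prox}_{th_k}(x),\qquad h_k(y),\qquad g=(x-y)/t\in\partial h_k(y).\tag{2}$$

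A gradient call has $t=\ell_k$, and a call to $\operatorname{prox}_{\alpha f_k}$ has $t=\ell_k+\alpha$. In the smooth setting, proximal steps on $F^{(k)}$ correspond to $0<\alpha<\mu/\mu_k$, a range that contains $(0,1)$.

At the minimizer there are $g_k^*\in\partial f_k(x_*)$ with

$$x_*=-\sum_kg_k^*,\qquad g_k^*\in\partial h_k(y_k^*),\qquad y_k^*=x_*-\ell_kg_k^*.\tag{3}$$

### 1.4. Prior work

Performance estimation was introduced by Drori and Teboulle [8]. It led to the optimized gradient method [12], which Drori proved to be exactly optimal [5]. For one smooth strongly convex function, the optimal rate $(1-1/\sqrt\kappa)^2$ is attained by the triple momentum method [22] and by ITEM [19]. The matching lower bound is due to Drori and Taylor [7]. Exact results also exist for other initial conditions [6] and for one smooth plus one proximal term [11, 21]. None of these works involves sampling.

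For sampled components with equal constants, the optimal order is $n+\sqrt{n\kappa}$ calls per constant factor of accuracy. It is reached by the method of Lan and Zhou [13], by Point-SAGA [4], by Katyusha [1] and by SSNM [24]. Zhou, So and Cheng [25] improved the constants by carrying ideas from the triple momentum method over to finite sums.

The closest lower bound is that of Lan and Zhou [13], which assumes independent sampling and a span condition. For $\kappa\gg n$ it limits the exponent to about $4/\sqrt{n\kappa}$ per call. Woodworth and Srebro [23] treat general randomized methods, up to constant and logarithmic factors; see also [2, 10]. To our knowledge, matching rates were not known for any $n\ge2$.

We borrow several ingredients. The methods store one point per component as in [13, 24], and their potentials resemble those of [19, 25]. Smoothed maxima of affine functions are the hard instances of [5, 7]. The random embedding argument follows [15, 23].

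### 1.5. Paper organization and main contributions

Section 2 builds worst-case instances from a few sign conditions, and reduces lower bounds to the study of a monotone process in $[0,1]^n$.

Section 3 applies this construction. In the smooth setting, define

$$\tau_k=\begin{cases}\dfrac{1+\sqrt{1+(1+\kappa_k)(3+\kappa_k/\kappa)}}{3+\kappa_k/\kappa}&\text{(gradient type)},\\[3mm]\dfrac{1+\sqrt{(1+\kappa_k)(1-\kappa_k/\kappa)}}2&\text{(proximal type)},\end{cases}\tag{4}$$

and put

$$\tau=\sum_k\tau_k,\qquad p^*_k=\frac{\tau_k}\tau,\qquad\rho=1-\frac1\tau .$$

Our main result, Theorem 3.1, shows that **the minimax rate of $p^*$-sampled methods is exactly $\rho$**. Theorems 3.3 and 3.4 bound what other distributions and arbitrary orders can gain. Theorem 3.5 shows that the nonsmooth risk under uniform sampling is asymptotic to $(n-1)G^2/(\mu N)^2$.

Call the components *alike* if they have the same type and the same $\kappa_k$. Then $p^*$ is uniform, and the exponents per call behave as follows when $\kappa/n\to\infty$.

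| Oracle | Optimal exponent, independent sampling | Upper limit, any order |
|---|---|---|
| Gradient | $\sqrt{3+1/n}\,/\sqrt{n\kappa}$ | $2/\sqrt{n\kappa}$ |
| Proximal | $2/\sqrt{(n-1)\kappa}$ | $4/\sqrt{(n-1)\kappa}$ |

## 2. Worst-case functions for randomized methods

### 2.1. Profiles and their dynamics

Let $\Omega=\{1,\dots,n\}\times(0,1]$. We call $\{k\}\times(0,1]$ *strip $k$*, and write $(v,w]_k$ for $\{k\}\times(v,w]$.

A *state* is a vector $m\in[0,1]^n$. Its *hidden set* is $\Omega_m=\bigcup_k(0,m_k]_k$, and $Q_m$ denotes multiplication by the indicator of $\Omega_m$ in $L^2(\Omega)$. A call to component $k$ will uncover part of strip $k$.

**Definition 2.1.** A *profile* consists of bounded measurable functions $s_1,\dots,s_n,a$ on $\Omega$. With $u=-\sum_ks_k$ and $y_k=u-\ell_ks_k$, we require the following for each $k$.

- **(P1)** Outside strip $k$, $s_ky_k\ge0$.
- **(P2)** On strip $k$, $0\le s_k\le a$ and $y_k\le0$.
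- **(P3)** On strip $k$, $a=s_k$ for the proximal type, and $\ell_ka+y_k\le0$ for the gradient type.

The functions $u,s_k,y_k$ will play the roles of $x_*,g_k^*,y_k^*$ in (3).

Fix $k$. To a pair $\pi=(m,v)$ with $0\le v\le m_k$ we attach a slope and an intercept:

$$g_\pi=(I-Q_m)s_k+a\,\mathbb 1_{(v,m_k]_k},\qquad b_\pi=\ell_k\int_{(0,m_k]_k}a(a-s_k).$$

The pair $(0,0)$ has slope $s_k$ and intercept $0$. At the point $y_k$, the affine function of $\pi$ exceeds that of $(0,0)$ by

$$\begin{aligned}\Gamma_k(m,v)&=b_\pi+\langle g_\pi-s_k,y_k\rangle\\&=-\int_{(0,v]_k}ay_k+\int_{(0,m_k]_k}(a-s_k)(\ell_ka+y_k)-\sum_{l\ne k}\int_{(0,m_l]_l}s_ky_k .\end{aligned}\tag{5}$$

By (P1)–(P3), $\Gamma_k$ is continuous, nondecreasing in $v$, nonincreasing in $m$, and nonpositive at $v=0$. We call $\pi$ *admissible* if $\Gamma_k(\pi)\le0$. Monotonicity in $m$ gives the property on which the construction rests:

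$$\pi,\pi'\text{ admissible}\ \Longrightarrow\ \pi\vee\pi'\text{ admissible}.\tag{6}$$

A *move on $k$* replaces $m_k$ by

$$\Theta_k(m)=\max\{v\in[0,m_k]:\Gamma_k(m,v)\le0\}.$$

The initial state is $m^0=\mathbf 1$ when there is no free information. When the gradients at $x_0$ are free, it is $m^0_k=\Theta_k(\mathbf 1)$. We write $m^i$ for the state after moves on $k_1,\dots,k_i$.

### 2.2. From a profile to an instance

**Theorem 2.2.** Fix a profile, $N$ and $\varepsilon>0$. For all sufficiently large $d$ and every method on $\mathbb R^d$, there is an instance of (1) with parameters $\ell_k$ such that:

1. every $f_k$ of proximal type is $(\|s_k\|+\varepsilon)$-Lipschitz;
2. $\|x_*\|\le\|u\|+\varepsilon$;
3. with probability at least $1-\varepsilon$, we have $\|x_N-x_*\|\ge\|Q_{m^N}u\|-\varepsilon$.

If all $\ell_k>0$ and the method also returns estimates $\hat g_k$, then 2 and 3 hold simultaneously with $(g_k^*,s_k,\hat g_k)$ in place of $(x_*,u,x_N)$.

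*Proof.* **Step 1: the instance.** Let $T$ be the finite set consisting of $0$, $1$ and the entries of all states reachable from $m^0$ in at most $N$ moves. It cuts the strips into cells. Let $\mathcal H$ be the finite-dimensional space spanned by the restrictions of $s_1,\dots,s_n,a$ to these cells. For $m\in T^n$ put $V_m=(I-Q_m)\mathcal H$.

Let $\Pi_k$ be the set of admissible pairs for $k$ with entries in $T$, and write $|\pi|=v+\sum_lm_l\le n+1$. For $\eta>0$ and a linear isometry $U:\mathcal H\to\mathbb R^d$, define

$$h_k(y)=\max_{\pi\in\Pi_k}\big\{b_\pi+\langle Ug_\pi,y\rangle+\eta|\pi|\,\|y\|\big\}.\tag{7}$$

Let $f_k$ be obtained from $h_k$ as in Section 1.3. For the proximal type every $g_\pi$ is a restriction of $s_k$, so claim 1 holds for small $\eta$.

The pair $(0,0)$ gives the minorant

$$f_k(x)\ge\langle Us_k,x\rangle-\tfrac{\ell_k}2\|s_k\|^2 .\tag{8}$$

We also have $f_k(Uu)\le h_k(Uy_k)+\frac{\ell_k}2\|s_k\|^2$. By admissibility, (8) is therefore tight at $Uu$ up to $\eta_k=\eta(n+1)\|y_k\|$.

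Adding $\frac12\|x\|^2$ to the sum of the minorants gives $\frac12\|x-Uu\|^2$ plus a constant. Hence $\|x_*-Uu\|^2\le2\sum_k\eta_k$.

If $\ell_k>0$, the difference between the two sides of (8) is nonnegative and $\ell_k^{-1}$-smooth, so $\|\nabla f_k(Uu)-Us_k\|^2\le2\eta_k/\ell_k$. Thus $x_*-Uu$ and, in that case, $g_k^*-Us_k$ are $O(\sqrt\eta)$, uniformly in $d$ and $U$. Fix $\eta$ so that their norms are at most $\varepsilon/2$. This proves claim 2.

**Step 2: what one call reveals.** Say that $x$ is *blind* at state $m$ if

$$\|Q_mU^*x\|\le\zeta\|x^\perp\|,\qquad x^\perp=(I-UU^*)x,$$

where $\zeta>0$ is chosen below. Consider a call (2) to component $k$ at such a point. Put $v=\Theta_k(m)$ and $\pi=(m,v)$, and let $m^+$ be the state after the move.

Let $h_k^\pi\le h_k$ be the maximum (7) restricted to pairs $\pi'\ge\pi$. Their slopes lie in $V_{m^+}$, so $h_k^\pi$ depends on $U$ only through $U|_{V_{m^+}}$. We claim that $h_k$ and $h_k^\pi$ give the same answer. Since $h_k\ge h_k^\pi$, it suffices to show that they agree at $y=\operatorname{prox}_{th_k^\pi}(x)$.

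The optimality condition for $y$ gives $y=\lambda(x-tU\bar g)$, where $\lambda\in[0,1]$ and $\bar g$ is a convex combination of slopes $g_{\pi'}$ with $\pi'\ge\pi$. Therefore

$$U^*y=w+\lambda Q_mU^*x,\qquad w=\lambda\big((I-Q_m)U^*x-t\bar g\big).$$

The second term has norm at most $\zeta\|y^\perp\|\le\zeta\|y\|$. The function $w$ vanishes on $\Omega_{m^+}$. On $(v,m_k]_k$ we have $0\le\bar g\le a$, so $w\ge-\ell_ka$ there for a gradient call.

Take $\pi'=(m',v')\in\Pi_k$ with $\pi'\not\ge\pi$, and let $\pi''=\pi\vee\pi'$. By (6), $\pi''\in\Pi_k$. Put $J=(v\vee m_k',m_k]_k$, which may be empty. Outside $\Omega_{m^+}$, the definition of the slopes gives

$$g_{\pi''}-g_{\pi'}=(a-s_k)\mathbb 1_J .$$

Also $b_{\pi''}-b_{\pi'}\ge\ell_k\int_Ja(a-s_k)$. Consequently

$$b_{\pi''}-b_{\pi'}+\langle g_{\pi''}-g_{\pi'},w\rangle\ge\int_J(a-s_k)(\ell_ka+w)\ge0,$$

where the integrand is zero for the proximal type.

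Let $\gamma_T$ be the smallest gap in $T$, and let $B$ bound the norms of all slopes. At $y$, the term of $\pi''$ in (7) exceeds that of $\pi'$ by at least $(\eta\gamma_T-2B\zeta)\|y\|$. The claim follows once $2B\zeta\le\eta\gamma_T$.

**Step 3: all queries are blind.** Draw $U$ uniformly, independently of the seed. Consider the auxiliary run in which every call is answered with the function $h_k^\pi$ of the current state. The free information counts as calls at $x=0$ in state $\mathbf 1$. These calls are blind, and their answers depend only on $U|_{V_{m^0}}$.

Fix a sequence of at most $N$ indices, and let $m$ be the state it produces. The spaces $V_{m^i}$ increase along the sequence. Hence the seed and $U|_{V_m}$ determine whether the run starts with this sequence and, if so, its next query or output $x$.

Conditionally on these data, $UQ_m\mathcal H$ is a uniformly random subspace of $(UV_m)^\perp$. By Markov's inequality, $x$ fails to be blind with conditional probability at most

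$$(1+\zeta^{-2})\frac{\dim\mathcal H}{d-\dim\mathcal H}.$$

For large $d$, all queries and outputs are therefore blind with probability at least $1-\varepsilon$. By Fubini's theorem, the same is true for some fixed $U$. On that event, Step 2 shows that the auxiliary run is the true run.

**Step 4: the error.** For a blind output $x_N$ and $m=m^N$,

$$\|Q_mu\|\le\|Q_m(u-U^*x_N)\|+\zeta\|x_N^\perp\|\le\sqrt{1+\zeta^2}\,\|x_N-Uu\|.$$

For small $\zeta$, this and Step 1 give claim 3. The same argument applies to each $\hat g_k$. ∎

Multiplying a profile by a positive scalar does not change its dynamics. Scaling it to fit the problem class and letting $\varepsilon\to0$ gives the following statement.

**Corollary 2.3.** Consider a profile with $u\neq0$. Let $C=R^2/\|u\|^2$ in the smooth setting, and $C=G^2/(n^2\mu^2\max_k\|s_k\|^2)$ in the nonsmooth setting. Then

$$\mathcal R_N(p)\ge C\,\mathbf E\|Q_{m^N}u\|^2,\qquad\mathcal R_N^{\rm all}\ge C\min_{k_1,\dots,k_N}\|Q_{m^N}u\|^2 ,$$

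where the expectation is over independent indices with law $p$.

### 2.3. A sandpile

For symmetric profiles we will compare the state with counters $z\in\mathbb R^n$. They start at $0$, and a move on $k$ sets

$$z_k\leftarrow1+\bar z_k,\qquad \bar z_k=\frac1{n-1}\sum_{l\ne k}z_l .$$

**Lemma 2.4.** Let $S_N=\sum_kz_k$ after $N$ moves. The counters never decrease, $\max_kz_k\le1+S_N/n$, and $S_N\le2N$. For independent uniform indices, $S_N/N\to1$ in probability.

*Proof.* The heights $j_k=1+\bar z_k-z_k$ start at $1$ and always sum to $n$. A move on $k$ raises $z_k$ by $j_k$, empties pile $k$, and shares its content equally among the other piles. This is a variant of the divisible sandpile [14].

Hence $j\ge0$, so the counters never decrease and $nz_k\le n-1+S_N$. Under uniform sampling, $S_N-N$ is a martingale with increments bounded by $n$, which gives the last claim.

Finally, a move minimizes

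$$\mathcal E(z)=\frac1{2(n-1)}\sum_{k<l}(z_k-z_l)^2-\sum_kz_k$$

in one coordinate. If move $i$ has size $\iota_i$, it lowers $\mathcal E$ by $\iota_i^2/2$. Thus $\sum_i\iota_i^2=-2\mathcal E(z)\le2S_N$, and $S_N^2\le N\sum_i\iota_i^2\le2NS_N$. ∎

## 3. Algorithm analysis

### 3.1. An optimal method for smooth components

Define

$$M=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\ell_k),\qquad M^{-1}=\operatorname{diag}(\kappa_k)-\Big(\frac{\kappa_k\kappa_l}\kappa\Big)_{k,l},$$

so that (3) gives $y^*=-Mg^*$. Let $\delta_k=1/\tau_k$, and set

$$t_k=\theta_k=\ell_k\quad\text{(gradient)},\qquad t_k=\sqrt{\frac{M_{kk}}{(M^{-1})_{kk}}},\quad\theta_k=\delta_kt_k\quad\text{(proximal)}.$$

In the proximal case, $t_k$ is the geometric mean of $\ell_k+1$ and $\ell_k+1/(\kappa-\kappa_k)$. So $t_k-\ell_k\in(0,1)$, and the corresponding call is available.

Finally, put

$$c_k=\tfrac12(\delta_ke_k+\theta_kM^{-1}e_k)\in\mathbb R^n .$$

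The numbers (4) are chosen so that

$$c_k^\top Mc_k=\theta_k.\tag{9}$$

Indeed, for the gradient and proximal types respectively, (9) reads

$$(1+\kappa_k)\delta_k^2+2\delta_k=3+\frac{\kappa_k}\kappa,\qquad \delta_k\Big(1+\sqrt{M_{kk}(M^{-1})_{kk}}\Big)=2 .\tag{10}$$

In both cases $0<\delta_k<1$. For the gradient type we also have $\delta_k>1/(1+\kappa_k)$.

> **Optimal sampled method (OSM)**
>
> Input: an instance in the form (1). Set $\bar y_k=-\ell_k\nabla f_k(0)$ for all $k$, and $\hat g=-M^{-1}\bar y$.
>
> For $i=1:N$
>
> 1. Draw $k$ with law $p^*$, and let $\hat y_k=-(M\hat g)_k$.
> 2. Let $w=(1-\delta_k)\bar y_k+\delta_k\hat y_k$ for the gradient type, and $w=\hat y_k$ for the proximal type.
> 3. Make the call (2) at $x=w+t_k\hat g_k$ with $t=t_k$, obtaining $(y,g)$.
> 4. With $\Delta=g-\hat g_k$, set $\bar y_k\leftarrow y$ and $\hat g\leftarrow\hat g+c_k\Delta$.
>
> Output: $x_N=-\sum_k\hat g_k$.

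An iteration can be implemented in $O(d)$ operations. Store $\hat g$ as $v+M^{-1}v'$, so that only $v_k$ and $v'_k$ change, and maintain the sums $\sum_lv_l$ and $\sum_l\kappa_lv_l'$.

**Theorem 3.1.** In the smooth setting, for any mixture of oracle types and every $N\ge0$,

$$\Big(1-\max_k\delta_k\Big)\rho^NR^2\ \le\ \mathcal R_N(p^*)\ \le\ (\kappa-1)\rho^NR^2 .$$

OSM satisfies the upper bound in every dimension.

The same rate is exact for $\mathbf E[F(x_N)-F(x_*)]$, by smoothness and strong convexity.

*Proof.* **Lower bound.** Let $\omega_k=2/\sqrt{\delta_k\theta_k}$. On strip $k$, take the constant values

$$(s_1,\dots,s_n)=\omega_kc_k,\qquad a=\omega_k,$$

so that $(y_1,\dots,y_n)=-\omega_kMc_k$. For $l\ne k$, the product $s_ly_l$ on this strip equals $\kappa_k\kappa_l/\kappa$, which gives (P1).

Put $\sigma_k=(c_k)_k>0$ and $\nu_k=(Mc_k)_k>0$. For the proximal type, (10) gives $\sigma_k=1$. For the gradient type,

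$$\sigma_k=\tfrac12\Big(\delta_k+1-\frac{\kappa_k}\kappa\Big)<1,\qquad\nu_k=\tfrac{\ell_k}2\big(1+\delta_k(1+\kappa_k)\big)>\ell_k .$$

Hence (P2) and (P3) hold. On strip $k$, the function $u$ is the nonzero constant $u_k=-\frac{\omega_k}2(\delta_k+\theta_k\kappa_k/\kappa)$. Thus $\|Q_mu\|^2=\sum_ku_k^2m_k$.

For both types $(1-\sigma_k)\ell_k=(1-\sigma_k)\theta_k$, so (5) becomes

$$\Gamma_k(m,v)=W_kv-(Km)_k,\qquad W_k=\omega_k^2\nu_k .$$

Here $K$ is the symmetric nonnegative matrix with entries

$$K_{kk}=\omega_k^2(1-\sigma_k)(\nu_k-\theta_k),\qquad K_{kl}=\kappa_k\kappa_l/\kappa\quad(l\ne k).$$

We expand (9) in two ways, first by the definition of $c_k$ and then entry by entry:

$$\delta_k\nu_k=\theta_k(2-\sigma_k),\qquad\sum_{l\ne k}K_{kl}=\omega_k^2(\sigma_k\nu_k-\theta_k).$$

These identities give

$$W_k=4(2-\sigma_k)\tau_k^2,\qquad(K\mathbf 1)_k=(1-\delta_k)W_k .\tag{11}$$

Let $W=\operatorname{diag}(W_k)$ and $P=W^{-1}K$. By (11), $P\mathbf 1\le\mathbf 1$. Suppose that $Pm\le m$, and that $m'$ is obtained by replacing some entries of $m$ by those of $Pm$. Then $Pm'\le Pm\le m'$.

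So $Pm\le m$ holds at every reachable state, and a move on $k$ is the linear update $m_k\leftarrow(Pm)_k$. In particular $m^0_k=1-\delta_k$. Under $p$-sampling,

$$\mathbf E\,m^N=Z_p^N\,m^0,\qquad Z_p=I-\operatorname{diag}(p)(I-P).\tag{12}$$

The matrix $Z_p$ is nonnegative. Since $p_k^*\delta_k=1/\tau$, we have $Z_{p^*}\mathbf 1=\rho\mathbf 1$. Therefore $\mathbf E\,m^N\ge(1-\max_k\delta_k)\rho^N\mathbf 1$, and Corollary 2.3 gives the lower bound.

**Upper bound.** Let $r=g^*-\hat g$, so that $Mr=\hat y-y^*$. Define

$$D_k(y)=h_k(y)-h_k(y_k^*)-\langle g_k^*,y-y_k^*\rangle\ge0 .$$

Let $\Phi_k=\langle r_k,(Mr)_k\rangle$ for the proximal type, and $\Phi_k=\langle r_k,(Mr)_k\rangle+D_k(\bar y_k)$ for the gradient type. The potential $\Phi=\sum_k\Phi_k$ satisfies

$$\Phi\ge\|r\|_M^2\ge\Big\|\sum_kr_k\Big\|^2,$$

and the last term is the squared error of the current output.

Consider an iteration on $k$. The vector $g-g_k^*=\Delta-r_k$ is a subgradient of $D_k$ at $y=w-t_k\Delta$. Put

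$$X=\langle\Delta-r_k,\ \delta_k(Mr)_k-\theta_k\Delta\rangle .$$

For the proximal type, $X=\delta_k\langle g-g_k^*,y-y_k^*\rangle\ge0$. For the gradient type, convexity and $D_k(y_k^*)=0$ give

$$X=\langle g-g_k^*,\ y-(1-\delta_k)\bar y_k-\delta_ky_k^*\rangle\ge D_k(y)-(1-\delta_k)D_k(\bar y_k).$$

By (9) and the definition of $c_k$,

$$\begin{aligned}\|r-c_k\Delta\|_M^2&=\|r\|_M^2-\langle\Delta,\delta_k(Mr)_k+\theta_kr_k\rangle+\theta_k\|\Delta\|^2\\&=\|r\|_M^2-\delta_k\langle r_k,(Mr)_k\rangle-X .\end{aligned}$$

In both cases, the new potential is at most $\Phi-\delta_k\Phi_k$. Averaging over $k$ with law $p^*$ gives $\rho\Phi$.

It remains to bound the initial potential. At the start, $(Mr)_k=\bar y_k-y_k^*$ and

$$-x_*=(\bar y_k-y_k^*)+\ell_k(\nabla f_k(0)-g_k^*).$$

Since $\nabla f_k(0)-g_k^*\in\partial D_k(\bar y_k)$, squaring yields $\|x_*\|^2\ge\|(Mr)_k\|^2+2\ell_kD_k(\bar y_k)$. Using $M^{-1}\preceq\operatorname{diag}(\kappa_k)$, we conclude that initially

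$$\Phi\le\sum_k\big(\kappa_k\|(Mr)_k\|^2+D_k(\bar y_k)\big)\le(\kappa-1)R^2.\qquad∎$$

With proximal oracles, a primal–dual criterion removes the prefactors.

**Corollary 3.2.** Let all components be smooth and of proximal type, with no free information and with initial condition $\|g^*\|_M\le R$. For every $N$, the dimension-free minimax value of $\mathbf E\|\hat g-g^*\|_M^2$ over $p^*$-sampled methods is exactly $\rho^NR^2$.

*Proof.* For the upper bound, run OSM from $\hat g=0$. It does not use $\bar y$, and $\Phi=\|\hat g-g^*\|_M^2$.

For the lower bound, put $x_N=-\sum_k\hat g_k$. The criterion is then $\|x_N-x_*\|^2+\sum_k\ell_k\|\hat g_k-g_k^*\|^2$. Apply Theorem 2.2 to each term, with the profile above and $m^0=\mathbf 1$. The quantity $\|Q_ms\|_M^2$ is linear in $m$, and $\mathbf E\,m^N=\rho^N\mathbf 1$. Hence $\mathbf E\|Q_{m^N}s\|_M^2=\rho^N\|s\|_M^2$. Scaling and letting $\varepsilon\to0$ completes the proof. ∎

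### 3.2. The choice of the sampling distribution

**Theorem 3.3.** In the smooth setting, every distribution $p$ satisfies

$$\liminf_{N\to\infty}\mathcal R_N(p)^{1/N}\ge1-\frac{1.031}\tau .$$

If all components are of proximal type, or if they are alike, this lower limit is strictly larger than $\rho$ for every $p\ne p^*$.

*Proof.* We use the profile of Theorem 3.1. If some $p_k=0$, then $m_k$ never changes and the risk stays bounded away from zero.

Otherwise $Z_p$ is nonnegative and irreducible, so it has a positive Perron vector. Scale this vector to lie below $m^0$. By (12) and Corollary 2.3, the lower limit is at least the Perron root, which we denote by $1-\epsilon$.

The matrix $W-K$ is symmetric. Put $\gamma_k=2-\sigma_k\in[1,2]$. The Rayleigh principle, (11) and the Cauchy–Schwarz inequality give

$$\epsilon=\min_{m\ne0}\frac{m^\top(W-K)m}{\sum_kW_km_k^2/p_k}\le\frac{\sum_k\gamma_k\tau_k}{\sum_k\gamma_k\tau_k^2/p_k}\le\frac{\sum_k\gamma_k\tau_k}{\big(\sum_k\sqrt{\gamma_k}\,\tau_k\big)^2}.$$

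In the two special cases the $\gamma_k$ are equal. The last fraction is then $1/\tau$, and the last inequality is strict unless $p=p^*$.

In general, the last fraction is $\tau^{-1}\mathbf EY^2/(\mathbf EY)^2$, where $Y=\sqrt{\gamma_k}$ with $k$ drawn from $p^*$. Since $Y\in[1,\sqrt2]$,

$$\mathbf EY^2\le(1+\sqrt2)\mathbf EY-\sqrt2\le\frac{(1+\sqrt2)^2}{4\sqrt2}(\mathbf EY)^2<1.031\,(\mathbf EY)^2.\qquad∎$$

### 3.3. Arbitrary orders

The next result covers cyclic orders, reshuffling, full-gradient passes and adaptive selection rules.

**Theorem 3.4.** In the smooth setting with alike components,

$$\mathcal R_N^{\rm all}\ge\begin{cases}\big(1-1/\sqrt{1+\kappa_1}\big)^{2+2N/n}R^2&\text{(gradient type)},\\[1mm](1-\delta_1)^{1+2N/n}R^2&\text{(proximal type)}.\end{cases}$$

*Proof.* For the gradient type we use a separable profile, the analogue of $n$ copies of the instance of [7]. Let $\sigma=1/\sqrt{1+\kappa_1}$. On strip $k$, take $(s_1,\dots,s_n)=\sigma e_k$ and $a=1$.

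There $y_k=-\sigma(1+\ell_1)=-\ell_1/\sigma$, so (P1)–(P3) hold. Equation (5) gives $\Theta_k(m)=(1-\sigma)^2m_k$. If component $k$ is called $N_k$ times, convexity yields

$$\frac{\|Q_{m^N}u\|^2}{\|u\|^2}=\frac1n\sum_k(1-\sigma)^{2+2N_k}\ge(1-\sigma)^{2+2N/n}.$$

For the proximal type we use the profile of Theorem 3.1. A move on $k$ replaces $m_k$ by $1-\delta_1$ times the mean of the other entries. By induction and the arithmetic–geometric mean inequality, $m_k\ge(1-\delta_1)^{1+z_k}$, with the counters of Section 2.3. Convexity and Lemma 2.4 then give

$$\frac1n\sum_km_k^N\ge(1-\delta_1)^{1+S_N/n}\ge(1-\delta_1)^{1+2N/n}.$$

Corollary 2.3 concludes both cases. ∎

As $\kappa_1\to\infty$, the ratio of these exponents to that of OSM tends to $2/\sqrt{3+1/n}<1.155$ for gradients, and to $2$ for proximal steps.

The sampling assumption in Theorem 3.1 cannot simply be dropped. Take two proximal components with $\mu_1=\mu_2$ and $L_1=L_2$. Then

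$$1-\delta_1=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

This is the squared contraction factor of each optimally tuned reflected proximal step [9]. The Peaceman–Rachford method, which alternates between the components, therefore attains the rate of Theorem 3.4.

### 3.4. Nonsmooth components

Rates of order $1/N^2$ are known in the nonsmooth setting; see, for example, [3]. We identify the best constant. Let

$$\beta_0=\sqrt n,\qquad\beta_i=1+\sqrt{\beta_{i-1}^2-1}.$$

The increments of this sequence are positive and increase to $1$, so $\beta_N/N\to1$.

> **Sampled proximal method (SPM)**
>
> Input: an instance in the form (1). Set $x_0=0$ and $\hat g=0$.
>
> For $i=1:N$
>
> 1. Draw $k$ uniformly, and let $t=n/\beta_i$.
> 2. Set $x_i=\operatorname{prox}_{tf_k}(x_{i-1}+t\hat g_k)$ and $\Delta=(x_{i-1}-x_i)/t$.
> 3. Set $\hat g_k\leftarrow\hat g_k+\Delta$, and $\hat g_l\leftarrow\hat g_l+\frac{t-1}{n-1}\Delta$ for $l\ne k$.

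**Theorem 3.5.** In the nonsmooth setting, SPM satisfies

$$\mathbf E\|x_N-x_*\|^2\le\frac{(n-1)G^2}{\mu^2(\beta_N^2-1)} .$$

For fixed $n$ and uniform $p$,

$$\lim_{N\to\infty}N^2\mathcal R_N(p)=\frac{(n-1)G^2}{\mu^2},\qquad\liminf_{N\to\infty}N^2\mathcal R_N^{\rm all}\ge\frac{(n-1)G^2}{4\mu^2}.$$

*Proof.* **Lower bounds.** Fix $\gamma>1$ and put $\xi_0=1/(2+\gamma N/n)$. Let $\varphi(\xi)=1/\xi$ for $\xi\ge\xi_0$, and $\varphi(\xi)=0$ otherwise. On strip $k$, take

$$a=s_k=1+\varphi,\qquad s_l=-\frac{\varphi}{n-1}\quad(l\ne k).$$

Then $u=y_k=-1$ everywhere, so this is a profile. As $N\to\infty$, we have $\|s_k\|^2\sim n/((n-1)\xi_0)$. When all its arguments are at least $\xi_0$, (5) reads

$$\Gamma_k(m,v)=v+\ln v-\frac1{n-1}\sum_{l\ne k}\ln m_l .$$

Suppose that $S_N\le\gamma N$. By Lemma 2.4, $1/(1+z_k)\ge\xi_0$ throughout the run. We show by induction that $m_k\ge1/(1+z_k)$.

For a move on $k$, let $v=1/(2+\bar z_k)$. The counters do not decrease, so $\xi_0\le v\le m_k$. Concavity of the logarithm gives

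$$\Gamma_k(m,v)\le\frac1{2+\bar z_k}-\ln\frac{2+\bar z_k}{1+\bar z_k}\le0 .$$

Hence $\Theta_k(m)\ge v$, which completes the induction.

It follows that $\|Q_{m^N}u\|^2\ge n\xi_0$ whenever $S_N\le\gamma N$. The constant of Corollary 2.3 satisfies

$$Cn\xi_0\sim\frac{(n-1)G^2}{\gamma^2\mu^2N^2}.$$

Under uniform sampling, the event $S_N\le\gamma N$ has probability tending to one, and we let $\gamma\downarrow1$. For arbitrary orders, it always holds with $\gamma=2$.

**Upper bound.** Put

$$\lambda_i=\frac{\beta_i^2-1}{n-1},\qquad A_i=I+\frac{\lambda_i-1}n\mathbf 1\mathbf 1^\top,$$

so that $A_0=I$. At iteration $i$, let $q=\lambda_i-\lambda_{i-1}=2(\beta_i-1)/(n-1)$, and write step 3 as $\hat g\leftarrow\hat g+c\Delta$. Substitution gives

$$\mathbf 1^\top c=t,\qquad2A_ic=q(\mathbf 1+te_k),\qquad c^\top A_ic=qt .$$

The first identity shows that $x_i=-\sum_l\hat g_l$ after every iteration. With $r=g^*-\hat g$ before the update, we thus have $\sum_lr_l=x_{i-1}-x_*$. The other two identities give

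$$\|r-c\Delta\|_{A_i}^2=\|r\|_{A_i}^2-q\langle r_k,x_{i-1}-x_*\rangle-q\langle\Delta-r_k,x_i-x_*\rangle .$$

The last inner product is nonnegative, because $\hat g_k+\Delta\in\partial f_k(x_i)$ and $g_k^*\in\partial f_k(x_*)$. Averaging the remaining terms over $k$ gives

$$\|r\|_{A_i}^2-\frac qn\|x_{i-1}-x_*\|^2=\|r\|_{A_{i-1}}^2 .$$

Since $A_N\succeq\frac{\lambda_N}n\mathbf 1\mathbf 1^\top$, we obtain

$$\mathbf E\|x_N-x_*\|^2\le\frac{n(n-1)}{\beta_N^2-1}\sum_k\|g_k^*\|^2.\tag{13}$$

It remains to use $\|g_k^*\|\le G/(n\mu)$. ∎

The bound (13) holds for any closed proper convex components that admit multipliers as in (3). With indicator functions, it applies to projection onto an intersection of convex sets, the problem solved by Dykstra's method.

## 4. Conclusion

We found the exact high-dimensional linear rate of $p^*$-sampled gradient and proximal methods for smooth strongly convex sums. We also found the exact leading constant for regularized Lipschitz sums with uniformly sampled proximal oracles. In the smooth setting, the same vectors $c_k$ define both the optimal update and the worst-case instance. The lattice property (6) makes that instance hard for every realization of the indices.

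Three questions remain open.

- **Arbitrary orders.** Theorems 3.1, 3.4 and 3.5 bracket the optimum but do not determine it in general. For gradients and large $n$, the constant in the exponent lies between $\sqrt3$ and $2$.
- **No strong convexity.** We do not know the exact constant for objective accuracy when $\mu=0$.
- **Dimension.** Our instances live in a dimension that may be exponential in $N$, and we have not tried to reduce it.

The sampled model is that of SAG [17], SDCA [18] and SAGA [16], so Theorem 3.1 also limits how far such methods can be accelerated in the worst case.
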